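\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Loss Probabilities in $GI/M/m/n$ Systems]{Loss Probabilities in $GI/M/m/n$ Queueing Systems as $n$ Increases to Infinity: a Criterion for Asymptotic Independence of $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stationary loss probability of the $GI/M/m/n$ queue as $n\to\infty$, allowing the number of servers, the load $\varrho$ and the interarrival distribution to depend on $n$. Assuming only a finite mean interarrival time, we find a necessary and sufficient condition for a system with $m\geq2$ servers to have asymptotically the same loss probability as a single server of the same total rate. If the interarrival times have a fixed shape in the normal domain of attraction of a stable law of index $\nu\in(1,2]$ and $1-\varrho=O(n^{1-\nu})$, the condition is $m=o(n^\nu)$. This extends a theorem of Abramov, which requires fixed $m$ and bounded third moments. We also obtain an asymptotic equivalent of the loss probability along a subsequence of any sequence of systems with $n\to\infty$. For $\varrho<1$ we show that the known geometric approximation, with ratio $\sigma$, has relative error at most $\sigma^n$ for all $m$ and $n$.
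\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent The fraction of customers rejected by a group of servers has been a basic quantity of teletraffic theory since Erlang. For renewal input, exponential service and no waiting room it is given by Palm's formula (see Tak\'acs \cite{T62}), and the system with a finite waiting room was solved by Hokstad \cite{H}. The exact solution does not readily show what happens when the waiting room is large. In particular, it does not show when many slow servers may be replaced by one fast server. The present paper answers this question.

The $GI/M/m/n$ system has $m$ servers of rate $\mu$ and $n$ waiting places. The interarrival times have distribution function $A$ and mean $1/\lambda\in(0,\infty)$. The load is $\varrho=\lambda/(m\mu)$, and $p_{m,n}$ is the stationary loss probability. By $p_{1,n}$ we always mean the loss probability of the system with the same input, $n$ waiting places and one server of rate $m\mu$. Let $T$ be an interarrival time multiplied by $m\mu$, so that $\E T=1/\varrho$, and put
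\begin{equation}\label{psi}
\psi(s)=\E\e^{-sT}-1+s,\qquad
\kappa(s)=\frac{\psi(s)}s=1-\int_0^\infty\e^{-sx}\Prob\{T>x\}\dd x .
\end{equation}
The function $\psi$ is convex, while $\kappa$ is concave and strictly increasing from $\kappa(0)=1-1/\varrho$ to $1$. Let $\theta\in[0,1)$ be the largest zero of $\psi$. Then $\sigma=1-\theta$ is the least positive root of $z=\E\e^{-(1-z)T}$, and $\theta>0$ exactly when $\varrho<1$.

For a fixed input, the behavior of $p_{1,n}$ as $n\to\infty$ was studied by Baiocchi \cite{B}, Choi, Kim and Wee \cite{CKW} and Abramov \cite{A02}. Kim and Choi \cite{KC}, Kim and Kim \cite{KK} and Abramov \cite{A07} treated several servers. When $A$, $\mu$ and $m$ are fixed and $\varrho<1$, Theorem 3.1 of \cite{A07} states that
\begin{equation}\label{old1}
p_{m,n}\sim K_m\psi'(\theta)\sigma^n,
\end{equation}
with the constant $K_m$ recalled in \eqref{K}. The main result of \cite{A07}, its Theorem 3.2 (see also the survey \cite{A10}), concerns heavy traffic. If $m$ is fixed, $\varrho<1$, $(1-\varrho)n\to C\in[0,\infty)$, $\E T^2\to2c$ and $\E T^3$ is bounded, then
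\begin{equation}\label{old2}
np_{m,n}\to\frac{C}{\e^{C/c}-1},
\end{equation}
where the limit is read as $c$ if $C=0$. Hence $p_{m,n}\sim p_{1,n}$ under these conditions. We call this relation \emph{asymptotic independence of $m$}.

A growing number of servers, with $n$ of order $\sqrt m$ and input obeying a functional central limit theorem, is covered by the diffusion limits and approximations of Whitt \cite{W04a,W05}. Losses under infinite variance were studied by Whitt \cite{W04b} for one server and by Andersen and Asmussen \cite{AA} for reflected L\'evy processes. For many-server queues with heavy-tailed input see Pang and Whitt \cite{PW}, Goldberg and Li \cite{GL} and Jin et al.\ \cite{J}, where the subject is the queue length rather than overflow. Each of these works treats a particular limiting regime.

In this paper $A$, $\mu$ and $m$ may depend on $n$ in any way. The results go beyond \eqref{old1} and \eqref{old2} in three respects.

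\smallskip
$\bullet$ We give a condition that is necessary and sufficient for asymptotic independence when $m\geq2$, together with an explicit bound on $p_{1,n}/p_{m,n}$ (Theorem \ref{t2}). No moment beyond the first is assumed. This is the main result. We know of no earlier criterion of this kind.

\smallskip
$\bullet$ For $\varrho<1$, relation \eqref{old1} becomes an inequality valid for every system. If $(\varrho T)^2$ is uniformly integrable, one asymptotic formula holds for all $m$ and all $\varrho<1$ (Theorem \ref{t1}).

\smallskip
$\bullet$ When $n\theta$ stays bounded, we find the subsequential asymptotic forms of $p_{m,n}$, whether or not independence holds (Theorem \ref{t3}). They include an explicit many-server loss formula for interarrival times of infinite variance (Corollary \ref{c1}).

\smallskip
As in \cite{A02,A07}, we start from Tak\'acs's recurrence relation of convolution type \cite{T67}. We solve it exactly for every $m$, writing $1/p_{m,n}$ as a combination of the discrete scale functions of Avram and Vidmar \cite{AV}. In view of \cite{H}, the existence of an exact formula is not new. The form used here has only positive terms, and this makes uniform estimates possible.

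Section 2 explains the criterion informally, and Section 3 states the results. The exact formula is derived in Section 4, and Section 5 treats one server. The three theorems are proved in Sections 6--8. Section 9 contains the proof of the corollary and examples. Results quoted from the literature are stated in the Appendix.

\section{\bf Some heuristic arguments}
\noindent This section is not used in the proofs. Take $1/(m\mu)$ as the unit of time. While all servers are busy, the systems with $m$ servers and with one server move as the same random walk. When $x$ of the $m$ servers are idle, the service rate falls only by $x/m$, so the queue is pushed back over a time of order $m$. Let $q$ solve $\psi(q)=1/m$. The distance that the walk covers in this time is of order $\ell=1/(q-\theta)$, which is about $\sqrt m$ at load $1$ if the variance is finite. The servers therefore act as roughly $\ell$ additional waiting places.

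In heavy traffic one more waiting place changes the loss probability by a fraction of at most about $\delta=\theta+1/n$. This suggests that $m$ is irrelevant when $\ell\delta$ is small.

Two corrections are needed. First, in an overloaded system additional places may be of no use however many there are. Thus $\ell\delta$ has to be replaced by a smaller quantity $\chi$. Second, rare long pauses of the input may empty most of the servers, and refilling them takes a time of order $m\log m$ rather than $m$. This reduces the loss probability by a factor $M$ that $\chi$ does not detect.

\section{\bf Formulation of the main results}
\noindent All limits are taken as $n\to\infty$, and the dependence of the other parameters on $n$ is not shown. We write $F[s,t]=(F(s)-F(t))/(s-t)$ and $F[s,s]=F'(s)$. For $0\leq j\leq m$ put
\[
s_j=\frac jm,\qquad \varphi_j=\E\e^{-s_jT}=\int_0^\infty\e^{-j\mu x}\dd A(x),\qquad
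C_j=\prod_{i=1}^j\frac{1-\varphi_i}{\varphi_i}.
\]
Palm's formula reads $1/p_{m,0}=\sum_{j=0}^m\binom mjC_j$. For $\varrho<1$ the constant in \eqref{old1} is
\begin{equation}\label{K}
K_m=\Big[1+\theta\sum_{j=1}^m\binom mj\frac{C_j}{1-\varphi_j}\,\psi[s_j,\theta]\Big]^{-1}\leq1 .
\end{equation}

\begin{thm}\label{t1}
Let $\varrho<1$. For all $m\geq1$ and $n\geq0$,
\begin{equation}\label{geo}
\frac{K_m\psi'(\theta)\sigma^n}{1+\sigma^n}\leq p_{m,n}\leq
\frac{K_m\psi'(\theta)\sigma^n}{1-\sigma^{n+1}}.
\end{equation}
If $n\to\infty$ and the variables $(\varrho T)^2$ are uniformly integrable, then, however $m\geq1$ and $\varrho<1$ vary,
\begin{equation}\label{unif}
p_{m,n}\sim\frac{K_m\psi'(\theta)\sigma^n}{1-K_m\sigma^n}.
\end{equation}
\end{thm}

By \eqref{geo}, the relative error of \eqref{old1} is at most $\sigma^n$. For $M/M/1/n$ it equals $\sigma^{n+2}$, so the bound cannot be reduced by a constant factor. Expressions resembling \eqref{unif} have long been used as approximations; see Miyazawa and Tijms \cite{MT}.

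Now let the load be arbitrary. Let $q>\theta$ be the root of $\psi(q)=1/m$, let $\delta=\theta+1/n$, and define
\begin{equation}\label{chi}
\chi=mq\,\psi[\delta,q]-1,\qquad M=\max_{0\leq j<m}\binom{m-1}jC_j .
\end{equation}
We shall see that $\chi>0$, that $M=1$ if $m\theta<1$, and that
\begin{equation}\label{easy}
\frac{\theta}{q-\theta}\leq\chi\leq\frac{\delta}{q-\theta}\leq m\delta,\qquad
0\leq\log M\leq\frac{m\theta\,|1-1/\varrho|}{\sigma}.
\end{equation}

\begin{thm}\label{t2}
For all $m\geq1$, $n\geq1$ and $\varrho>0$,
\begin{equation}\label{ratio}
1\leq\frac{p_{1,n}}{Mp_{m,n}}\leq1+4\chi\Big[2+\log\Big(1+\frac1\chi\Big)\Big].
\end{equation}
For any sequence of systems with $m\geq2$ and $n\to\infty$, we have $p_{m,n}\sim p_{1,n}$ if and only if $\chi\to0$ and $M\to1$.
\end{thm}

For bounded $m\geq2$, inequalities \eqref{easy} reduce the criterion to $\sigma\to1$. Thus the independence found in \cite{A07} needs neither higher moments nor any relation between $n$ and $1-\varrho$. For growing $m$ the condition on $M$ cannot be omitted (Section 9).

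If $n\theta\to\infty$, then \eqref{geo} gives the asymptotics of $p_{m,n}$. If $n\theta$ is bounded, which includes all loads $\varrho\geq1$, then along a subsequence there are numbers $d_n>0$ such that
\begin{equation}\label{cond}
\begin{gathered}
\Psi_n(s):=d_n\psi(s/n)\to\Psi(s)\in\mathbb R\quad\text{for all }s>0,\\
\text{and }\Psi(s)>0\text{ for some }s
\end{gathered}
\end{equation}
(Lemma \ref{l3}). Put $\Theta=\inf\{s>0:\Psi(s)>0\}$. By the same lemma there is a positive continuous function $W$ on $(0,\infty)$ with $\int_0^\infty\e^{-sx}W(x)\dd x=1/\Psi(s)$ for $s>\Theta$. For $s>0$ let
\[
Z(s)=\e^s\Big[1-\Psi(s)\int_0^1\e^{-sx}W(x)\dd x\Big],\qquad
V(s)=\int_\Theta^s\frac{\Psi(v)}v\dd v .
\]

\begin{thm}\label{t3}
Assume \eqref{cond}, and let $m/d_n\to\gamma\in[0,\infty]$.

{\rm(i)} If $\gamma=0$, then $1/p_{m,n}\sim M(d_n/n)W(1)$.

{\rm(ii)} If $0<\gamma<\infty$ and $n/m\to0$, then
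\[
\frac1{p_{m,n}}\sim M\,\frac{d_n}n\,\gamma\int_0^\infty Z(s)\e^{-\gamma V(s)}\dd s .
\]

{\rm(iii)} If $0<\gamma<\infty$ and $n/m\to h\in(0,\infty)$, then
\[
\frac1{p_{m,n}}\to\sum_{j=1}^\infty Z(jh)\prod_{i=1}^{j-1}\Big(1-\frac{\gamma\Psi(ih)}i\Big).
\]

{\rm(iv)} If $\gamma=\infty$, then $p_{m,n}\sim\e^{-\Theta}p_{m,0}$.

\noindent The integral and the series are finite. If $d_n|1-1/\varrho|/n$ is bounded, then $M\to1$ in case {\rm(i)} and $M\to\e^{\gamma V(0+)}$ in case {\rm(ii)}.
\end{thm}

Under \eqref{cond} the ratio $n/d_n$ is bounded, so $n/m$ is bounded when $\gamma>0$. Hence every sequence of systems with $n\to\infty$ has a subsequence on which \eqref{geo} or Theorem \ref{t3} gives an asymptotic equivalent of $p_{m,n}$.

\begin{cor}\label{c1}
Let $\varrho T$ have a fixed distribution with
\[
\E\e^{-s\varrho T}=1-s+cs^\nu+o(s^\nu)\quad(s\downarrow0),\qquad c>0,\quad 1<\nu\leq2 .
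\]
Let $m\geq2$, $n\to\infty$ and $\varrho\to1$. Then $p_{m,n}\sim p_{1,n}$ if and only if
\begin{equation}\label{stable}
(1-\varrho)^+m^{1-1/\nu}\to0\qquad\text{and}\qquad
\frac{n^\nu}m+(\varrho-1)^+n^{\nu-1}\to\infty .
\end{equation}
If $(1-\varrho)n^{\nu-1}\to C\in\mathbb R$ and $m/n^\nu\to\gamma<\infty$, then
\begin{equation}\label{stablelim}
\frac1{n^{\nu-1}p_{m,n}}\to
\begin{cases}
W(1),&\gamma=0,\\
\gamma\int_0^\infty Z(s)\e^{\gamma(Cs-cs^\nu/\nu)}\dd s,&\gamma>0,
\end{cases}
\end{equation}
where $\Psi(s)=cs^\nu-Cs$ and
\[
W(x)=\sum_{k=1}^\infty\frac{C^{k-1}x^{k(\nu-1)}}{c^k\,\Gamma(1+k(\nu-1))}.
\]
\end{cor}

\section{\bf Derivation of the exact formula for the loss probability}
\noindent Put $u_j=\binom{m-1}jC_j$ and $b_j=u_{j-1}/\varphi_j$. Then $u_0=1$, $u_m=0$ and $u_j/u_{j-1}=(1-s_j)(1-\varphi_j)/(s_j\varphi_j)$. Therefore
\begin{equation}\label{tel}
\frac{u_j}{u_{j-1}}=1-\frac{\kappa(s_j)}{\varphi_j},\qquad
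u_{j-1}-u_j=b_j\kappa(s_j),\qquad 1\leq j\leq m .
\end{equation}
So $u_j$ increases up to the index $J=\lfloor m\theta\rfloor<m$ and then decreases, and
\begin{equation}\label{sums}
\sum_{j=1}^mb_j\kappa(s_j)=1,\qquad \sum_{j>J}b_j\kappa(s_j)=u_J=M .
\end{equation}
For $1\leq j\leq J$ we have $\varphi_j\geq\sigma$ and $|\kappa(s_j)|\leq|\kappa(0)|$. This proves the assertions about $M$ made before Theorem \ref{t2}.

Let $f_i=\E[\e^{-T}T^i/i!]$ and consider the recurrence relation
\begin{equation}\label{rec}
\pi_k=\sum_{i=0}^\infty f_i\pi_{k+1-i},\qquad k\geq0 .
\end{equation}
Since $f_0>0$, bounded values $\pi_k$, $k\leq0$, determine a unique solution. Let $Q_k$ be the solution with $Q_0=1/f_0$ and $Q_k=0$ for $k<0$. For $0\leq s\leq1$ let $Z_k(s)$ be the solution with $Z_{-i}(s)=(1-s)^i$, $i\geq0$, where $0^0=1$.

\begin{lem}\label{l1}
For all $m\geq1$ and $n\geq0$,
\begin{equation}\label{exact}
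\frac1{p_{m,n}}=\sum_{j=1}^mb_jZ_n(s_j),\qquad \frac1{p_{1,n}}=Q_n .
\end{equation}
\end{lem}

\begin{proof}
Generate the services by a Poisson process of rate $m\mu$. At each of its points a server is chosen uniformly and, if busy, completes its service. An interarrival interval contains $i$ points with probability $f_i$.

Let $X_r$ be the number of customers found by the $r$th arrival when the waiting room is unlimited. This chain moves up by at most one, and it does so with probability at least $f_0$. Hence the mean passage time $H(k)$ from $0$ to $k$ is finite, and that from $i$ to $k\geq i$ is $H(k)-H(i)$. Conditioning the passage from $k$ to $k+1$ on its first step gives
\begin{equation}\label{H}
\E[H(X_1)\mid X_0=k]=H(k)+1,\qquad k\geq0 .
\end{equation}
With $n$ waiting places, the transitions from states below $m+n$ are unchanged, and those from $m+n$ are the same as from $m+n-1$. The mean return time to $m+n$ is therefore
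\[
1/p_{m,n}=H(m+n)-H(m+n-1).
\]

For $0\leq k\leq m$ write $H(k)=\sum_{j=1}^m\beta_j\binom kj$. A given set of $j$ servers is missed by $i$ Poisson points with probability $(1-s_j)^i$. Starting from $k\leq m$ customers, the mean of $H$ after $i$ points is thus $\sum_j\beta_j\binom kj(1-s_j)^i$. For $k<m$, equation \eqref{H} becomes
\[
\sum_{j=1}^m\beta_j\varphi_j\Big[\binom kj+\binom k{j-1}\Big]=1+\sum_{j=1}^m\beta_j\binom kj .
\]
Comparing coefficients gives $\beta_1\varphi_1=1$ and $\beta_{j+1}\varphi_{j+1}=\beta_j(1-\varphi_j)$. Hence $\beta_j=C_{j-1}/\varphi_j$.

Define $\widehat H(k)=H(m+k)$ for $k\geq0$, and $\widehat H(-i)=\sum_j\beta_j\binom mj(1-s_j)^i$ for $i\geq0$. Starting from $m+k+1\geq m$ customers, the mean of $H$ after $i$ points is $\widehat H(k+1-i)$. Also $\widehat H(-1)=H(m-1)$. By \eqref{H},
\[
\sum_if_i\widehat H(k+1-i)=\widehat H(k)+1,\qquad k\geq-1 .
\]
So $\pi_k=\widehat H(k)-\widehat H(k-1)$ solves \eqref{rec}. Since $\beta_j\binom mjs_j=b_j$, we have $\pi_{-i}=\sum_jb_j(1-s_j)^i$. This proves the first formula. For one server it gives $Z_n(1)/f_0=Q_n$.
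\end{proof}

Let $S_r$ be the random walk whose step is $1-i$ with probability $f_i$. Let $\tau$ be the first time $r\geq0$ at which it is negative, and put
\[
G_k(s)=\E\big[(1-s)^{-S_\tau};\ \tau<\infty\mid S_0=k\big].
\]
This function is convex and nonincreasing on $[0,1]$, and $0\leq G_k(s)\leq1-s$. The next lemma collects facts from the fluctuation theory of such walks (compare \cite{AV}) in the form we need.

\begin{lem}\label{l2}
Let $k\geq0$.

{\rm(a)} $\sigma^kQ_k$ is nondecreasing in $k$, and $\sigma^kQ_k/(k+1)$ is nonincreasing.

{\rm(b)} $Z_k(s)$ is nondecreasing in $s$, with $Z_k(0)=1$ and $Z_k(\theta)=\sigma^{-k}$.

{\rm(c)} For $0<s\leq1$ the ratio $G_k(s)/Q_k$ is nonincreasing in $k$, and
\begin{equation}\label{dec}
Z_k(s)=\sigma\psi[s,\theta]Q_k+G_k(s).
\end{equation}
\end{lem}

\begin{proof}
(a) The numbers $f_i\sigma^{i-1}$ form a distribution with mean $1-\psi'(\theta)\leq1$, and its sequence $Q$ is $\sigma^{k+1}Q_k$. By \eqref{A1}, $\sigma^kQ_k/(\sigma^lQ_l)$ is the probability that the corresponding walk goes from $k$ to $l>k$ without becoming negative. That walk has nonnegative drift, so by Wald's identity the probability lies between $(k+1)/(l+1)$ and $1$.

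(b) For $s'>s$ let $\Delta_k=Z_k(s')-Z_k(s)$. Then $\Delta_k\leq\Delta_0=0$ for $k<0$. For $k\geq0$, \eqref{rec} gives $f_0(\Delta_{k+1}-\Delta_k)=\sum_{i\geq1}f_i(\Delta_k-\Delta_{k+1-i})$. By induction $\Delta_{k+1}\geq\Delta_k\geq0$. The two stated values hold because $1$ and $\sigma^{-k}$ solve \eqref{rec}.

(c) By \eqref{A1} and the strong Markov property, $G_k\geq(Q_k/Q_{k+1})G_{k+1}$. The difference $Z_k-G_k$ solves \eqref{rec} and vanishes for $k<0$, so it equals $f_0(1-G_0(s))Q_k$. Moreover $G_k/Q_k\to0$. Indeed, if $\varrho>1$, the walk drifts upwards and $G_k\to0$. If $\varrho\leq1$, then $Q_k\to\infty$ by (a) and \eqref{A2}. For $s>\theta$ we now obtain from \eqref{A4} and (a) that
\[
f_0(1-G_0(s))=\lim_{k\to\infty}\frac{Z_k(s)}{Q_k}
=\psi(s)\sum_{i\geq0}\Big(\frac{1-s}\sigma\Big)^i=\sigma\psi[s,\theta].
\]
The first and last expressions are analytic on $(0,1)$, so they agree for $0<s\leq\theta$ as well.
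\end{proof}

\section{\bf The limits for the single-server system}

\begin{lem}\label{l3}
If $n\theta$ is bounded, then \eqref{cond} holds along a subsequence. Under \eqref{cond}, $\Psi$ is negative on $(0,\Theta)$ and positive on $(\Theta,\infty)$, $n\theta\to\Theta$, and $n/d_n$ is bounded. The function $W$ exists and is nondecreasing, and
\[
\frac n{d_n}Q_{\lfloor nx\rfloor}\to W(x)\quad(x>0),\qquad Z_n(s/n)\to Z(s),
\]
the latter locally uniformly in $s>0$.
\end{lem}

\begin{proof}
Let $n\theta\leq B$ with $B>0$, and take $d_n=1/\psi((B+1)/n)$. The function $\Psi_n(s)/s$ is increasing, concave and nonnegative at $B$. Hence $\Psi_n(s)\leq1$ for $s\leq B+1$, and $\Psi_n(s)\leq s(s-B)$ for $s\geq B+1$. Since $\Psi_n(B+1)=1$, the convex functions $\Psi_n$ are locally uniformly bounded on $(0,\infty)$, and a subsequence converges.

Assume \eqref{cond}. The convergence is locally uniform by convexity. The function $\Psi(s)/s$ is concave, nondecreasing and somewhere positive. This gives the signs of $\Psi$ and hence $n\theta\to\Theta$. The inequality $\Psi_n(s)\leq sd_n/n$ shows that $n/d_n$ is bounded.

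Let $W_n(x)=(n/d_n)Q_{\lfloor nx\rfloor}$. For $s>\Theta$ put $s'=n(1-\e^{-s/n})$. By \eqref{A2},
\[
\int_0^\infty\e^{-sx}W_n(x)\dd x=\frac{s'}{s\Psi_n(s')}\to\frac1{\Psi(s)} .
\]
As $W_n$ is nondecreasing, it follows that $\e^{-sx}W_n(x)$ is bounded uniformly in $x$ and large $n$, for each $s>\Theta$. By Helly's theorem every subsequence has a further subsequence with a pointwise limit $W$. By dominated convergence its transform is $1/\Psi$. Lemma \ref{l2}(a) gives
\[
W(x)\leq W(y)\leq(y/x)\e^{\Theta(y-x)}W(x),\qquad 0<x<y .
\]
So $W$ is continuous and positive. It is determined by its transform, and therefore $W_n\to W$. Finally, by \eqref{A3},
\[
Z_n(s/n)=(1-s/n)^{-n}\Big[1-\Psi_n(s)\int_0^1(1-s/n)^{\lfloor nx\rfloor}W_n(x)\dd x\Big],
\]
which tends to $Z(s)$ locally uniformly.
\end{proof}

\section{\bf The proof of Theorem \ref{t1}}
\noindent Here $\kappa(\theta)=0$, so $\psi[s,\theta]=s\kappa[s,\theta]$ and $\psi'(\theta)=\theta\kappa'(\theta)$. Since $\binom mjC_j/(1-\varphi_j)=b_j/s_j$, relations \eqref{K} and \eqref{sums} give
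\begin{equation}\label{K2}
\frac1{K_m}=1+\theta\sum_jb_j\kappa[s_j,\theta]=\sum_jb_j\psi[s_j,\theta]\geq M .
\end{equation}
The inequality holds because all terms are positive and $\psi[s_j,\theta]\geq\kappa(s_j)$ for $j>J$. Put $\Lambda=K_m\psi'(\theta)\sigma^n/p_{m,n}$. By \eqref{exact}, \eqref{dec} and \eqref{K2},
\begin{equation}\label{Lam}
\Lambda=\psi'(\theta)\sigma^{n+1}Q_n+\sigma^nK_m\psi'(\theta)\sum_jb_jG_n(s_j).
\end{equation}

\smallskip\noindent\emph{Proof of \eqref{geo}.}
By \eqref{dec} with $s=\theta$, the first term of \eqref{Lam} is $1-\sigma^nG_n(\theta)$. Hence $\Lambda\geq1-\sigma^{n+1}$.

Let $y_j=\min(1,s_j/\theta)$. We have $\psi[s_j,\theta]\geq\psi'(\theta)y_j$, by convexity of $\psi$ if $s_j\geq\theta$ and by concavity of $\kappa$ otherwise. So $K_m\psi'(\theta)\sum_jb_jy_j\leq1$.

On $1\leq j\leq J+1$ both $b_j$ and $y_j$ are nondecreasing, and $y_j\geq j/(J+1)$, so the average of these $y_j$ exceeds $1/2$. For larger $j$ we have $y_j=1$. Chebyshev's sum inequality now gives $\sum_jb_j(1-y_j)\leq\sum_jb_jy_j$. Since $G_n$ is convex and nonincreasing, $G_n(s_j)\leq1-y_j+y_jG_n(\theta)$. The second term of \eqref{Lam} is therefore at most $\sigma^n(1+G_n(\theta))$. Thus $\Lambda\leq1+\sigma^n$, and \eqref{geo} is proved.

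\smallskip\noindent\emph{Proof of \eqref{unif}.}
We must show that $\Lambda\sim1-K_m\sigma^n$, and we may pass to subsequences. If $n\theta\to\infty$, this follows from \eqref{geo}. Let $n\theta\to\Theta<\infty$.

If $\varrho\leq r<1$, then
\[
\theta=\E(1-\e^{-\theta T})\geq\E(1-\e^{-\theta\varrho T/r})\geq\frac\theta r-\frac{\theta^2\E(\varrho T)^2}{2r^2},
\]
which is impossible for small $\theta$. Hence $\varrho\to1$, the variables $T^2$ are uniformly integrable, and we may assume $\E T^2\to2c\geq1$. By \eqref{psi},
\begin{equation}\label{kprime}
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{0\leq s\leq\varepsilon}|\kappa'(s)-c|=0 .
\end{equation}
Since $\psi(s)=s(s-\theta)\kappa[s,\theta]$, condition \eqref{cond} holds with $d_n=n^2$ and $\Psi(s)=cs(s-\Theta)$. Then $W(1)=c^{-1}\int_0^1\e^{\Theta x}\dd x$, and Lemma \ref{l3} yields
\[
\psi'(\theta)\sigma^{n+1}Q_n\sim n\theta\int_0^1\e^{-\Theta x}\dd x\sim1-\sigma^n .
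\]
By \eqref{K2},
\begin{equation}\label{target}
1-K_m\sigma^n=1-\sigma^n+\sigma^nK_m\theta\sum_jb_j\kappa[s_j,\theta].
\end{equation}
It remains to compare the sums in \eqref{Lam} and \eqref{target}.

Since $\varrho<1$, we have $\tau<\infty$ almost surely. Let $D=-S_\tau$ for the walk started at $0$. By \eqref{dec}, $\E(1-s)^D=1-\sigma s\kappa[s,\theta]/f_0$. The successive strict minima of the walk started at $n$ decrease by independent copies of $D$ and visit each level at most once. For this walk, therefore, $\Prob\{-S_\tau=l\}\leq\Prob\{D\geq l\}$, and
\begin{align*}
1-G_n(s)&\leq\sum_{l\geq1}\Prob\{D\geq l\}\big(1-(1-s)^l\big)\\
&=\frac\sigma{f_0}\big(\kappa[0,\theta]-(1-s)\kappa[s,\theta]\big).
\end{align*}
Here $f_0\geq\e^{-1/\varrho}$. Given $\eta>0$, we can thus use \eqref{kprime} to choose $\varepsilon>0$ such that, for large $n$, $\kappa(\varepsilon)\geq c\varepsilon/2$ and
\[
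\big|\kappa'(\theta)G_n(s)-\kappa[s,\theta]\big|\leq\eta\kappa[s,\theta],\qquad 0<s\leq\varepsilon .
\]
So the terms with $s_j\leq\varepsilon$ in \eqref{Lam} and \eqref{target} agree within a factor $1\pm\eta$. By \eqref{sums}, $\sum_{s_j>\varepsilon}b_j\leq M/\kappa(\varepsilon)$. Since $K_mM\leq1$ and $\kappa'\leq\E T^2/2$, the other terms contribute $O(\theta)=o(1-\sigma^n)$ to both expressions. This proves \eqref{unif}.

\section{\bf The proof of Theorem \ref{t2}}
\noindent Put $N=mq=1/\kappa(q)>1$ and
\[
g(s)=\psi[\delta,s]-\kappa(s)=\delta\kappa[\delta,s]>0,
\]
so that $\chi=Ng(q)$. The function $g$ is nonincreasing because $\kappa$ is concave. The function $sg(s)=\delta(\psi[\delta,s]-\kappa(\delta))$ is nondecreasing because $\psi$ is convex. The bounds on $\chi$ in \eqref{easy} follow from $\psi[\delta,q]\geq\psi[\theta,q]$, from $\kappa[\delta,q]\leq\kappa[\theta,q]\leq\kappa(q)/(q-\theta)$, and from $\psi'\leq1$.

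Let $R=p_{1,n}/p_{m,n}$. By \eqref{dec},
\begin{equation}\label{Y}
Y_k(s):=\frac{Z_k(s)}{Q_k}-\kappa(s)=(1-s)\theta\kappa[s,\theta]+\frac{G_k(s)}{Q_k}.
\end{equation}
Thus $Y_k(s)$ is nonnegative, and it is nonincreasing in both $s$ and $k$. By \eqref{exact} and \eqref{sums},
\begin{equation}\label{R}
R=\sum_jb_j\frac{Z_n(s_j)}{Q_n}=1+\sum_jb_jY_n(s_j).
\end{equation}

\smallskip\noindent\emph{Proof of \eqref{ratio}.}
Keeping only the terms $j>J$ in the first sum gives $R\geq\sum_{j>J}b_j\kappa(s_j)=M$.

For the upper bound we compare $Y_n$ with an average of the $Y_k$ that can be computed. Let $y=1-1/n$ and $t=1-\sigma y\in(\theta,\delta]$. By \eqref{A2}, the numbers $w_k=\psi(t)(1-t)^kQ_k$ form a probability distribution. By \eqref{A5},
\[
\sum_kw_kY_k(s)=(1-s)\big(\psi[t,s]-\kappa(s)\big)\leq(1-s)g(s).
\]
By Lemma \ref{l2}(a), $w_k$ is $(k+1)y^k$ times a nonincreasing sequence. Hence
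\[
\sum_{k>n}w_k\leq(1-y)^2\sum_{k>n}(k+1)y^k=y^{n+1}\Big(2+\frac1n\Big)\leq\frac2\e<\frac34 .
\]
Since $Y_k(s)\geq Y_n(s)$ for $k\leq n$, we conclude that
\begin{equation}\label{Yb}
Y_n(s)\leq4(1-s)g(s).
\end{equation}

Let $r_j=\max(s_j,\theta)$. Then $\sum_jb_j\kappa(r_j)=M$. Also $1-r_j\leq\E\e^{-r_jT}\leq\varphi_j$, because $\psi(r_j)\geq0$. By Lemma \ref{l2}(b) and \eqref{Yb},
\[
R\leq\sum_jb_j\big(\kappa(r_j)+Y_n(r_j)\big)\leq M+4\sum_ju_{j-1}g(r_j).
\]

For $j>N$ we have $g(r_j)\leq\chi/N$ and $u_{j-1}\leq b_j\leq Nb_j\kappa(s_j)$. By \eqref{sums}, these terms contribute at most $M\chi$ to the last sum.

For $j\leq N$ we have $s_j\leq r_j\leq q$. Hence $g(r_j)\leq qg(q)/s_j=\chi/j$, and also $g(r_j)\leq\psi[\delta,q]=(1+\chi)/N$. These terms contribute at most
\[
M\int_0^N\min\Big(\frac{1+\chi}N,\frac\chi v\Big)\dd v=M\chi\Big[1+\log\Big(1+\frac1\chi\Big)\Big].
\]
This proves \eqref{ratio}, and with it the sufficiency of the criterion.

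\smallskip\noindent\emph{Necessity.}
Let $m\geq2$ and $R\to1$. Then $M\to1$, because $1\leq M\leq R$.

Put $q'=\min(q,1/2)$ and $k=\lfloor mq'\rfloor$. Since $mq'\geq1$ and $q\leq1+1/m\leq3/2$, we have $N/6\leq k\leq N$. Let $\Sigma=b_1+\dots+b_k$. By \eqref{tel}, $b_j\geq u_{j-1}\geq1-\Sigma/N$ for $j\leq k$. Summing gives $\Sigma\geq k-\Sigma$, so $\Sigma\geq N/12$. Now \eqref{R} shows that
\begin{equation}\label{low}
NY_n(q')\leq12(R-1)\to0 .
\end{equation}
By \eqref{Y}, $NY_n(q')\geq N\theta\kappa[q,\theta]/2=\theta/(2(q-\theta))$. Hence $\theta/q\to0$. Along a subsequence on which $nq\to\infty$, \eqref{easy} then gives $\chi\to0$.

It remains to consider a subsequence on which $nq\leq B<\infty$. Here $n\theta\to0$, and $q'=q$ for large $n$. By Lemma \ref{l3} we may assume \eqref{cond} with $\Theta=0$. By \eqref{A4}, relation \eqref{low} says that
\begin{equation}\label{flat}
\sum_{i\geq0}q(1-q)^i\Big(\frac{Q_{n+i}}{Q_n}-1\Big)\to0 .
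\end{equation}
For $x>1$ the left side is at least $(1-B/n)^{nx}(Q_{\lfloor nx\rfloor}/Q_n-1)$. Therefore $W$ is constant on $[1,\infty)$.

We claim that $W$ is constant on $(0,\infty)$. For large $n$ we have $\kappa(1/n)>0$. By \eqref{psi}, $\kappa(1/n)/\kappa((1+s)/n)$ is then the Laplace transform of a compound geometric distribution. It tends to $\Psi(1)(1+s)/\Psi(1+s)$. This is the transform of the probability measure $\Psi(1)\e^{-x}\dd W(x)$, where $\mathrm dW$ has mass $W(0+)$ at the origin. The measure is carried by $[0,1]$, so by Theorem A2 it is concentrated at one point. As $W(x)>0$ for all $x>0$, this point is $0$. The claim follows, and $\Psi(s)=s/W(1)$.

By \eqref{A2} and \eqref{flat}, $N=\sum_iq(1-q)^iQ_i\leq(1+o(1))Q_n$. Since $\delta$ and $q$ are at most $(B+1)/n$, convexity gives
\[
\psi[\delta,q]\leq\frac n{d_n}\big(\Psi_n(B+2)-\Psi_n(B+1)\big)\sim\frac n{d_nW(1)}\sim\frac1{Q_n}.
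\]
Hence $1+\chi=N\psi[\delta,q]\leq1+o(1)$. Every subsequence thus has a further subsequence on which $\chi\to0$, and the theorem is proved.

\section{\bf The proof of Theorem \ref{t3}}
\noindent\emph{Case {\rm(i)}.} Since $\Psi_n(nq)=d_n/m\to\infty$, we have $nq\to\infty$, while $n\delta$ is bounded. So $\chi\to0$ by \eqref{easy}, and the assertion follows from \eqref{ratio} and Lemma \ref{l3}. The statement about $M$ follows from \eqref{easy}.

\smallskip
For the other cases put $x_j=ns_j$ and $u(x)=u_{\lfloor xm/n\rfloor}$. We have
\begin{equation}\label{kap}
\kappa(s_j)=\frac n{d_n}\,\frac{\Psi_n(x_j)}{x_j}.
\end{equation}
For fixed $B$, $\varphi_j\to1$ uniformly over $x_j\leq B$, because $\E\e^{-BT/n}=1-B/n+\Psi_n(B)/d_n\to1$.

By \eqref{A4}, $Z_n(s)/\kappa(s)=\sum_is(1-s)^iQ_{n+i}$ for $s>\theta$. This is nonincreasing in $s$, since $Q_k$ is nondecreasing. Fix $B_0>\Theta$. By \eqref{tel} and Lemma \ref{l3} there is a constant $c_0$ such that, for each $B\geq B_0$ and large $n$,
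\begin{equation}\label{tail}
\sum_{x_j>B}b_jZ_n(s_j)\leq u(B)\,\frac{Z_n(B_0/n)}{\kappa(B_0/n)}\leq c_0\,u(B)\,\frac{d_n}n .
\end{equation}

\smallskip\noindent\emph{Case {\rm(ii)}.} The points $x_j$ have mesh $n/m\to0$, and $n/d_n\sim\gamma n/m$. Fix $x>0$. Between $n\theta$ and $x$ the monotone functions $\Psi_n(v)/v$ are bounded in absolute value by $|\Psi_n(x)|/x$. Taking logarithms in \eqref{tel} and using \eqref{kap}, we obtain Riemann sums, and
\begin{equation}\label{ulim}
u(x)/M\to\e^{-\gamma V(x)} .
\end{equation}
For $x_j\leq B$ the numbers $b_jZ_n(s_j)/M\leq Z_n(B/n)/\varphi_j$ are bounded. By bounded convergence,
\[
\frac n{d_nM}\sum_{x_j\leq B}b_jZ_n(s_j)\to\gamma\int_0^BZ(s)\e^{-\gamma V(s)}\dd s .
\]
By \eqref{tail}, the upper limit of the remaining terms, normalized in the same way, is at most $c_0\e^{-\gamma V(B)}$. Since $V(B)\to\infty$ as $B\to\infty$, the integral converges and (ii) follows from \eqref{exact}.

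If $d_n|\kappa(0)|/n$ is bounded, then $\Psi_n(v)/v$ is bounded on $(0,n\theta]$. In that case \eqref{ulim} holds at $x=0$ as well, which gives the limit of $M$.

\smallskip\noindent\emph{Case {\rm(iii)}.} For fixed $j$ we have $x_j\to jh$ and $\kappa(s_j)\to\gamma\Psi(jh)/j$. By \eqref{tel}, $b_jZ_n(s_j)$ tends to the $j$th term of the series. The factors $1-\gamma\Psi(ih)/i$ are nonnegative, nonincreasing in $i$ and eventually less than $1$. Hence $\limsup_nu(B)\to0$ as $B\to\infty$. Since $d_n/n$ is bounded, \eqref{tail} shows that the series converges and that we may pass to the limit term by term.

\smallskip\noindent\emph{Case {\rm(iv)}.} By \eqref{exact}, $p_{m,0}/p_{m,n}$ is the average of $Z_n(s_j)$ with weights proportional to $b_j$. The mesh $n/m$ tends to $0$. Fix $\varepsilon>0$ and take $B_0=B=\Theta+3\varepsilon$.

For large $n$, at least $\varepsilon m/n$ points $x_j$ lie in $(\Theta+\varepsilon,B]$, and $b_j\geq u(B)$ for each of them. By \eqref{tail}, the terms with $x_j>B$ contribute $O(d_n/m)=o(1)$ to the average. Since $Z_n\geq1$, their total weight is also $o(1)$.

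If $\Theta>0$, take $\varepsilon<\Theta/3$ and put $B'=\Theta-3\varepsilon$. By \eqref{tel},
\[
\sum_{x_j\leq B'}b_j\leq\frac{u(B')}{|\kappa(B'/n)|}=O\big(u(B')d_n/n\big).
\]
At least $\varepsilon m/n$ points $x_j$ lie in $(B',\Theta-\varepsilon]$, and $b_j\geq u(B')$ for each of them. So the terms with $x_j\leq B'$ have weight $o(1)$, and for them $Z_n(s_j)\leq\sigma^{-n}=O(1)$.

By Lemma \ref{l2}(b), all limit points of the average lie in $[Z(B'),Z(B)]$ if $\Theta>0$, and in $[1,Z(3\varepsilon)]$ if $\Theta=0$. In the first case $Z$ is continuous at $\Theta$, with $Z(\Theta)=\e^\Theta$. In the second case $Z(3\varepsilon)\leq\e^{3\varepsilon}$. Letting $\varepsilon\to0$ completes the proof.

\section{\bf Examples}
\noindent\emph{Stable input: proof of Corollary \ref{c1}.}
We write $\asymp$ for equality up to factors bounded away from $0$ and $\infty$. Let $\kappa_1$ be the function $\kappa$ at load $1$. Then $\kappa(s)=1-1/\varrho+\kappa_1(s/\varrho)/\varrho$. Since $\kappa_1$ is concave and $\kappa_1(s)\sim cs^{\nu-1}$, we have $\kappa_1'(s)\asymp s^{\nu-2}$ on bounded intervals. Consequently $\kappa[s,t]\asymp(s+t)^{\nu-2}$ there, and
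\[
\chi\asymp\frac{\delta(\delta+q)^{\nu-2}}{\kappa(q)} .
\]
It suffices to treat $\varrho\geq1$ and $\varrho<1$ separately.

Let $\varrho\geq1$. Then $M=1$, $\delta=1/n$ and $1/(mq)=\kappa(q)\asymp\varrho-1+q^{\nu-1}$. Hence $q=O(m^{-1/\nu})$ and $\kappa(q)\asymp\varrho-1+m^{1/\nu-1}$. With $y=n^{\nu-1}\kappa(q)$ we have $\chi\asymp(1+nq)^{\nu-2}/y$ and $(nq)^{\nu-1}=O(y)$. So $\chi\to0$ if and only if $y\to\infty$, which is \eqref{stable}.

Let $\varrho<1$. Then $\theta^{\nu-1}\asymp1-\varrho$ and $(q-\theta)q^{\nu-1}\asymp1/m$. By \eqref{easy}, $\chi\to0$ requires $\theta/q\to0$. This is equivalent to $m\theta^\nu\to0$, the first condition in \eqref{stable}. When it holds, $M\to1$ by \eqref{easy}, $q\asymp m^{-1/\nu}$, and $\chi\asymp(\delta/q)(1+\delta/q)^{\nu-2}$. Then $\chi\to0$ if and only if $nq\to\infty$, which is the second condition.

Under the assumptions of \eqref{stablelim}, condition \eqref{cond} holds with $d_n=n^\nu$ and $\Psi(s)=cs^\nu-Cs$, and $d_n|1-1/\varrho|/n$ is bounded. Expanding $1/\Psi(s)$ for large $s$ gives the series for $W$. Cases (i) and (ii) of Theorem \ref{t3} now give \eqref{stablelim}. \qed

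\medskip\noindent\emph{Finite variance.}
Keep the assumptions of \eqref{old2}, but let $m/n^2\to\gamma<\infty$. By Taylor's formula, \eqref{cond} holds with $d_n=n^2$ and $\Psi(s)=cs^2-Cs$. Here $W(x)=(\e^{Cx/c}-1)/C$, read as $x/c$ if $C=0$, and $Z(s)=1+csW(1)$. Theorem \ref{t3} gives
\[
\frac1{np_{m,n}}\to W(1)+\gamma\e^{C/c}\int_0^\infty\e^{\gamma(Cs-cs^2/2)}\dd s,
\]
where the last term is absent if $\gamma=0$. Thus \eqref{old2} holds for $m=o(n^2)$ and fails for $0<\gamma<\infty$. The latter case is the diffusion regime of \cite{W04a,W05}.

\medskip\noindent\emph{The condition $M\to1$ is needed.}
Let $m=n$ and $\varepsilon=2/(m\log m)$. Let $T$ equal $m$ with probability $\varepsilon$, and let it be exponential with mean $1$ otherwise. Then $\varrho\to1$ and
\[
\psi(s)=\frac{s^2-\varepsilon}{1+s}+\varepsilon\e^{-ms}.
\]
It follows that $\theta\sim\sqrt\varepsilon$ and $q\sim m^{-1/2}$, so $\chi\to0$ by \eqref{easy}. For $1\leq j\leq J$ we have $\varphi_j\geq\sigma\to1$ and
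\[
0\leq-\kappa(s_j)=\frac{m\varepsilon}j\Big(\frac1{1+s_j}-\e^{-j}\Big)-\frac{s_j}{1+s_j}\leq m\varepsilon\to0 .
\]
These numbers sum to $m\varepsilon(\log(m\theta)+O(1))\to1$. By \eqref{tel}, $M\to\e$. Hence $p_{1,n}/p_{m,n}\to\e$ by \eqref{ratio}.

\section*{\bf APPENDIX}
\noindent The following known results are used above. The first is stated in the notation of Section 4.

\medskip\noindent{\bf Theorem A1.} (Tak\'acs \cite{T67} for \eqref{A1} and \eqref{A2}; Avram and Vidmar \cite{AV}, formulas (11), (13), (17) and (18) of the arXiv version.) \textit{For $0\leq k\leq l$,}
\begin{equation}\label{A1}
\Prob\{S\text{ reaches }l\text{ before }\tau\mid S_0=k\}=Q_k/Q_l.\tag{A.1}
\end{equation}
\textit{This holds for any distribution $(f_i)$ with $f_0>0$. For $\theta<t\leq1$ and $0<s\leq1$,}
\begin{gather}
\psi(t)\sum_{k\geq0}(1-t)^kQ_k=1,\label{A2}\tag{A.2}\\
\psi(t)\sum_{k\geq0}(1-t)^kZ_k(s)=\psi(s)+(1-s)\psi[s,t].\label{A5}\tag{A.3}
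\end{gather}
\textit{Equivalently, on extracting coefficients, for $k\geq0$,}
\begin{gather}
Z_k(s)=(1-s)^{-k}\Big[1-\psi(s)\sum_{i=0}^{k-1}(1-s)^iQ_i\Big],\qquad 0<s<1,\label{A3}\tag{A.4}\\
Z_k(s)=\psi(s)\sum_{i\geq0}(1-s)^iQ_{k+i},\qquad \theta<s\leq1.\label{A4}\tag{A.5}
\end{gather}
In \cite{AV}, $Q_k$ and $Z_k(s)$ are denoted $W_1(k)$ and $Z_1(k,1-s)$. The endpoint cases $t=1$ and $s=1$ follow from $\psi(1)=f_0$ and $Z_k(1)=f_0Q_k$.

\medskip\noindent{\bf Theorem A2.} (Feller \cite{F}, Chapters VI, XIII and XVII.) \textit{The sum of a geometric number, with values $0,1,2,\dots$, of independent identically distributed variables is infinitely divisible. Weak limits of infinitely divisible distributions are infinitely divisible. An infinitely divisible distribution with bounded support is concentrated at one point.}

\end{document}
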